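\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textit{\textbf{Proof.}} }
\newcommand{\epf}{\hfill$\blacksquare$}

\begin{document}

\title{The Actuation Needed for Relative Error Performance: A Characterization up to Logarithmic Factors for High-Order Formations on Rooted Digraphs with Link Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge-based prescribed performance control lets the user choose an error bound for each link of a formation, but does not tell which choices a finite actuator can meet. In this paper, we answer this question for steady-state bounds, up to logarithmic factors, on every digraph containing a spanning tree. The agents are integrator chains of any order $n$ with inputs bounded by $U$ and disturbances bounded by $\bar d$. They measure only relative positions, exactly, and may send arbitrary messages over links with a positive delay. We associate with the graph and the bounds an integer $\nu$, the handover number, and prove the following: 1) if $U>\nu\bar d$, a distributed protocol designed from the graph meets the bounds enlarged by a factor $O(\log^n D)$, where $D$ is the largest finite directed distance; 2) if $U<\nu\bar d$, no deterministic protocol meets the bounds reduced by a factor $O(\log D)$; and 3) on directed trees and grids with $2K<U/\bar d<2K+2$, and on directed cycles with $2K-1<U/\bar d<2K+1$, the best common bound has exact order $D^{\gamma}$, where $1/\gamma=n^{-1}+\dots+n^{-K}$ and $K\ge1$ is an integer. The constants depend only on $n$, $U/\bar d$ and the distance of this ratio from the threshold.
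\end{abstract}

\begin{IEEEkeywords}
Directed graphs, formation control, fundamental limits, input constraints, prescribed performance.
\end{IEEEkeywords}

\section{INTRODUCTION}
In a formation, the quantities that matter for safety are the errors between neighboring agents. They decide whether two vehicles collide and whether a sensing link survives. It is therefore natural to apply funnel control \cite{irs} or prescribed performance control \cite{br} to each edge of the sensing graph.

Several designs of this kind are available. Edge-wise funnel coupling was analyzed on undirected graphs in \cite{lee}, and barrier functions on directed trees and cycles in \cite{restrepo}. Li, Zhao, Song and Xie \cite{li} treated uncertain high-order agents on these three graph classes, with the aim of making the choice of bounds independent of the model and the topology. More recent work covers high-order distance-based formations \cite{schaa} and input-constrained platoons \cite{trakas}. The design of \cite{li} uses unlimited inputs, instantaneous links and each agent's own absolute state. This raises the question of how far the bounds can be decoupled from the topology without these resources.

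Partial answers come from two other areas. In the study of string stability, limits of linear control were found in \cite{seiler,bamieh}. Farnam and Sarlette \cite{farnam} used the finite speed of information to show that spacing errors in a chain of double integrators grow at least linearly with its length, for all identical digital controllers, including nonlinear ones. In gradient clock synchronization \cite{fan}, which is a first-order problem on undirected graphs, the optimal error between neighbors is logarithmic in the diameter \cite{llw}; see \cite{lenzen} for recent progress. A staircase of exponents similar to the one found below occurs in packet routing on a line \cite{miller}.

These works leave two questions open: 1) what can be achieved on a general digraph when each edge has its own bound; and 2) how the answer depends on the actuator limit for agents of higher order. We address both for disturbed integrator chains with exact relative sensing, bounded inputs and delayed communication along the sensing edges. The contributions are as follows.
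\begin{enumerate}[1)]
\item \textbf{One Criterion for All Rooted Digraphs:} We define an integer $\nu(\psi)$ from the graph and the steady-state edge bounds $\psi$. Up to logarithmic factors in $\psi$, the input level needed is $\nu(\psi)$ times the disturbance level (Theorem \ref{T1}). In this sense, actuator authority is useful only in whole multiples of the disturbance bound, on every graph.
\item \textbf{Converse for All Protocols:} The necessary condition holds for every deterministic protocol. It may be nonlinear, adaptive, time-varying and different for each agent, and it may know the entire graph.
\item \textbf{Exact Growth Laws:} For directed trees, grids and cycles the logarithms disappear (Theorem \ref{T2}). For double integrators on a directed tree of depth $D$, the best common bound has order $D^2,D^{4/3},D^{8/7},\dots$ as $U/\bar d$ ranges over $(2,4),(4,6),(6,8),\dots$. On a connected undirected graph, any $U>\bar d$ gives order $D$ up to logarithms.
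\end{enumerate}

\emph{Notations:} $\mathbf 1$ is the all-ones vector. Disturbances are extended by zero to $t<0$. The symbol $*$ denotes convolution in time, and $\partial^{-q}$ is $q$-fold integration from time $0$. For a sequence $o$, $\#o$ is the number of indices $l$ with $o_l\ne o_{l-1}$.

\section{PRELIMINARIES}
\subsection{Graphs \& Walks}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops on $N\ge2$ nodes. An edge $(j,i)$ means that $i$ senses $j$ and receives its messages. Let $\dist(o,i)\in\{0,1,\dots,\infty\}$ be the least number of edges in a directed path from $o$ to $i$. Let $D$ be the largest finite value of $\dist$, and put $\Lambda=1+\log_2D$. A \emph{root} is a node that has a directed path to every node. The set of roots is $\mathcal R$.

Two nodes are \emph{adjacent} if an edge joins them in at least one direction. Each adjacent pair has a \emph{width} $\psi_{ij}=\psi_{ji}>0$. A \emph{walk} is a sequence of successively adjacent nodes, so it ignores edge directions. Its length $|W|$ is the sum of the widths of its steps. A single node is a walk of length zero. For a finite walk $W$ and $h>0$, put
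\begin{equation}\label{Tdef}
\mathcal T(W,h)=\{o:\ \dist(o,i)\le h\ \text{for all }i\text{ on }W\}.
\end{equation}

\subsection{Problem Statement}
The agents have order $n\ge1$ and obey
\begin{equation}\label{plant}
x_i^{(n)}=u_i+d_i,\qquad |u_i(t)|\le U,\quad |d_i(t)|\le\bar d,
\end{equation}
for $t\ge0$. Here $x_i\in\mathbb R$ is the position minus the desired offset, $d_i$ is an unknown measurable signal, and $\bar d>0$. On each edge $(b,a)$, agent $a$ measures the formation error $e_{ab}=x_b-x_a$.

\begin{assumption}\label{a1}
The graph has a root. The errors $e_{ab}$ are the only measurements, and they are exact. Each measurement, and each transmission over an edge, takes a time $\tau>0$. Messages are unrestricted, and the agents share a clock.
\end{assumption}

Accordingly, a \emph{protocol} is any deterministic rule that produces measurable inputs, where $u_i(t)\in[-U,U]$ is a function of $t$ and of
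\begin{equation}\label{cone}
e_{ab}(s),\quad (b,a)\in\mathcal E,\quad 0\le s\le t-\tau\big(1+\dist(a,i)\big).
\end{equation}
The rule may depend on $i$, on $\mathcal G$ and on all parameters. Because $\tau>0$, the closed loop has a unique solution, obtained step by step.

\textit{\textbf{Control Objective:}} Find a protocol such that, for each bounded set of initial states, there is a time $t_*$ with
\begin{equation}\label{goal}
|x_i(t)-x_j(t)|\le\psi_{ij},\qquad t\ge t_*,
\end{equation}
for all adjacent $i,j$, all initial states in the set and all disturbances. If such a protocol exists, $\psi$ is called \emph{attainable}. We write $E^*$ for the infimum of the numbers $E$ such that $E\mathbf 1$ is attainable.

\begin{remark}
By \eqref{plant}, the errors are uniformly bounded on $[0,t_*]$. Hence \eqref{goal} enforces, on the given set of initial states, any symmetric global performance function of \cite{li} whose limit exceeds $\psi_{ij}$, provided its decay rate is small enough. Conversely, enforcing performance functions with limits below $\psi_{ij}$ implies \eqref{goal}.
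\end{remark}

\section{System and Performance Transformation}
\subsection{Handover Number}
\begin{definition}\label{de1}
An \emph{anchor sequence} for an infinite walk $(i_0,i_1,\dots)$ is a sequence of nodes $o=(o_0,o_1,\dots)$ such that
\begin{equation}\label{anchor}
\bar d\,\big(\tau\dist(o_l,i_k)\big)^n\le|(i_0,\dots,i_l)|\quad\text{for all }k\le l.
\end{equation}
The \emph{handover number} $\nu(\psi)$ is the least integer $Q$ with the following property: any two infinite walks have anchor sequences $o,o'$ that are eventually constant at the same root and satisfy $\#o+\#o'\le Q$. If there is no such $Q$, then $\nu(\psi)=\infty$.
\end{definition}

Condition \eqref{anchor} has a physical meaning. Its right side bounds the tolerated disagreement within the group $i_0,\dots,i_l$. Its left side is the order of the displacement that $o_l$ can undergo before $i_k$ hears of it. Thus $o_l$ is close enough to serve as a reference for the group. The first anchor is necessarily $i_0$, and the anchor may have to be replaced as the group grows. We will see that each replacement costs input amplitude.

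In all proofs we rescale time by $\tau$ and position by $\bar d\tau^n$, so that $\tau=\bar d=1$.

\subsection{Transformed Information Model}
Put $w_i=x_i-\partial^{-n}u_i$. Then $w_i=p_i+\partial^{-n}d_i$, where $p_i$ is the polynomial of degree less than $n$ given by the initial state. The signals $y_{ab}=w_b-w_a$ do not depend on the protocol. The next lemma is the usual reduction for partially nested information \cite{ho}.

\begin{lemma}\label{L1}
Replacing $e_{ab}$ by $y_{ab}$ in \eqref{cone} does not change the class of closed loops. In particular, for every protocol:
\begin{enumerate}[(a)]
\item adding the same signal to all $d_i$ changes no input;
\item changing $d_o$ after time $t$ does not change $u_i$ on $[0,t+\dist(o,i)]$.
\end{enumerate}
\end{lemma}

\pf The difference $e_{ab}(s)-y_{ab}(s)$ is determined by $u_a$ and $u_b$ on $[0,s]$. Let $s\le t-1-\dist(a,i)$. By the triangle inequality, the edges and times used by $a$ and $b$ up to time $s$ are among those listed in \eqref{cone} for $(i,t)$. Since $s\le t-1$, induction on $\lceil t\rceil$ shows that the $e$-records and the $y$-records in \eqref{cone} determine each other. A common signal cancels in $y_{ab}$, which gives (a). The signal $d_o$ enters $y_{ab}$ only if $o\in\{a,b\}$, and then $1+\dist(a,i)\ge\dist(o,i)$. This gives (b). \epf

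\subsection{Chains}
We also need a version of Definition \ref{de1} with finitely many scales. Fix an integer $S\ge0$ and radii $0<h_1\le\dots\le h_S$.

For $k\le S$, a \emph{$k$-chain} $\omega=(i_0;W_1,\dots,W_k)$ consists of finite walks such that $W_1$ starts at $i_0$ and each later walk starts where the preceding one ends. The chain ends at the last node of $W_k$, or at $i_0$ if $k=0$. A \emph{selection} of $\omega$ is a sequence $(o_0,\dots,o_k)$ with $o_0=i_0$ and $o_m\in\mathcal T(W_m,h_m)$ for $m\geq 1$. A \emph{rooted selection} of an $S$-chain is a selection followed by a root $o_{S+1}$. For two $S$-chains, define
\begin{equation}\label{sigma}
\sigma(\omega,\omega')=\min\,(\#o+\#o'),
\end{equation}
where $o,o'$ range over rooted selections of $\omega,\omega'$ with the same root. The minimum of the empty set is $\infty$.

\section{Controller Design and Performance Analysis}
\subsection{Controller Design}
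Fix an integer $Q\ge1$, a margin $\varepsilon\in(0,1]$, positive numbers $\ell_1,\dots,\ell_S$, and radii $1\le h_1\le\dots\le h_{S+1}$ with $h_{S+1}\ge D$. Put $h_0=0$ and $\ell_0=1$. Call a chain \emph{short} if $|W_m|\le\ell_m$ for all $m$. In this subsection we assume that all $\psi_{ij}\ge1$, that $U\ge Q+\varepsilon$, and that
\begin{equation}\label{H}
\sigma(\omega,\omega')\le Q\quad\text{for all short $S$-chains }\omega,\omega'.
\end{equation}
Set
\[
\eta=\varepsilon/3,\qquad U_0=Q+\eta,\qquad B=2U_0/\eta .
\]
The letter $C$ denotes constants that depend only on $n,Q,\varepsilon$. For a family of signals $f=(f_i)$, let $[f]$ be the supremum of $|f_i(t)-f_j(t)|/\psi_{ij}$ over all $t$ and all adjacent $i,j$.

The design has three steps. We build nested intervals for $x_j^{(n)}$, pass a common reference from the innermost interval to the outermost, and cancel the drift that this creates.

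\textbf{Step 1 (Nested intervals):} Put $g_k=(2Q+2)/\ell_k$ for $0\le k\le S$, and $g_{S+1}=0$. For $v\in\mathbb R^N$ and $0\le k\le S$, define
\begin{equation}\label{F}
F_j^k(v)=\min_\omega\Big\{\sum_{m=1}^kg_m|W_m|+\max_o\big(v_{o_k}-2\,\#o\big)\Big\}.
\end{equation}
The minimum is over the finitely many short $k$-chains ending at $j$, and the maximum is over their selections. Thus $F_j^0(v)=v_j$. The length penalty plays the same role as in McShane's extension formula \cite{mcshane}. Define also
\[
F_j^{S+1}(v)=\min_\omega\max_o\big(v_{o_{S+1}}-2\,\#o\big),
\]
over all short $S$-chains and their rooted selections. This function does not depend on $j$.

A short $k$-chain extends to a short $S$-chain by adding one-node walks. By \eqref{H}, it therefore has a selection with $\#o\le Q$. In particular, all these functions are finite.

\begin{lemma}\label{L2}
$F_j^k(v)$ depends only on the $v_o$ with $\dist(o,j)\le h_k$, and $F_j^k(v+c\mathbf 1)=F_j^k(v)+c$. Moreover, for $v\in[-1,1]^N$:
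\begin{enumerate}[(a)]
\item $F_j^{k+1}(v)\le F_j^k(v)$;
\item $|F_i^k(v)-F_j^k(v)|\le g_k\psi_{ij}$ for adjacent $i,j$;
\item $F_j^{S+1}(v)+F_j^{S+1}(-v)\ge-2Q$.
\end{enumerate}
\end{lemma}

\pf The first two claims follow from the definitions and $h_{S+1}\ge D$.

(a) The entries of $v$ differ by at most $2$. So appending a node to a sequence $o$ cannot increase the value of $v$ at its last node minus $2\,\#o$. Apply this to a minimizing chain for $F_j^k(v)$, extended by the one-node walk $j$ if $k<S$.

(b) This is clear for $k=0$ and $k=S+1$. Otherwise take a minimizing chain for $F_j^k(v)$. If $|W_k|+\psi_{ij}\le\ell_k$, append $i$ to $W_k$. The set of selections can only shrink, so $F_i^k\le F_j^k+g_k\psi_{ij}$. If $|W_k|+\psi_{ij}>\ell_k$, a selection with $\#o\le Q$ gives
\[
F_j^k+g_k\psi_{ij}\ge g_k\ell_k-1-2Q=1\ge v_i\ge F_i^k ,
\]
where the last inequality uses (a). Now exchange $i$ and $j$.

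(c) Apply \eqref{H} to the two minimizing chains. The values at the common root cancel. \epf

Let $d=(d_i)$ and define
\[
I_j^k(t)=\big[-F_j^k(-d(t))-U_0,\ F_j^k(d(t))+U_0\big].
\]
Denote the midpoint by $\mu_j^k(t)$ and the half-width by $r_j^k(t)$. Lemma \ref{L2} gives
\begin{gather}
I_j^{S+1}\subseteq\dots\subseteq I_j^0=[d_j-U_0,\,d_j+U_0],\label{nest}\\
\eta\le r_j^k\le U_0,\qquad [\mu^k]\le g_k,\qquad [r^k]\le g_k.\label{rb}
\end{gather}
Also $\mu_j^k(t)=0$ for $t<0$.

Call a signal \emph{$h$-available} at $j$ if, for each $t$, its past up to $t$ is determined almost everywhere by the records of $j$ at time $t+h$. We have $y_{ab}^{(n)}=d_b-d_a$. Summing along a shortest path shows that $d_o-d_j$ is $\dist(o,j)$-available at $j$. By Lemma \ref{L2} with $c=\mp d_j(t)$, the signals $\mu_j^k-d_j$ and $r_j^k$ are $h_k$-available at $j$.

\textbf{Step 2 (Passing the reference):} Put $a_j^{S+1}=\mu_j^{S+1}$, which is the same signal for all $j$. For $k=S,\dots,0$, we construct $a_j^k$ from $a_j^{k+1}$. Write
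\[
z=a_j^{k+1}-\mu_j^k,\qquad r=r_j^k,\qquad P=U_0h_{k+1}.
\]
For each $t$, define $t_2<t_1<t$ by $\int_{t_1}^tr=P$ and $\int_{t_2}^tr=2P$. Set
\begin{align}
a_j^k(t)&=\mu_j^k(t)+\frac{r(t)}P\int_{t_2}^{t_1}z(s)\,ds,\label{ak}\\
Y_j^k(t)&=-\int_{-\infty}^t\chi\Big(\frac1P\int_s^tr\Big)z(s)\,ds,\label{Yk}
\end{align}
where $\chi(y)=\min\{1,\max\{2-y,0\}\}$. Formula \eqref{ak} delays $z$ on a clock that runs at speed $r$. This keeps the delayed signal inside the current interval and preserves its integral. Both signals vanish for $t<0$.

\begin{lemma}\label{L3}
Let $0\le k\le S$ and $\lambda_k=\sum_{m=k}^SB^{m-k}/\ell_m$. Then:
\begin{enumerate}[(a)]
\item $a_j^k(t)\in I_j^k(t)$ and $|Y_j^k|\le2U_0h_{k+1}$;
\item at $j$, the signal $a_j^k-d_j$ is $h_k$-available and $Y_j^k$ is $h_{k+1}$-available;
\item $Y_j^k=\partial^{-1}(a_j^k-a_j^{k+1})$;
\item $[Y^k]\le Ch_{k+1}\lambda_k$.
\end{enumerate}
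\end{lemma}

\pf We use downward induction. The claims about $a_j^k$ in (a) and (b) hold for $k=S+1$.

(a) By \eqref{nest}, $a_j^{k+1}\in I_j^k$, so $|z|\le r$. The integrals in \eqref{ak} and \eqref{Yk} are therefore at most $P$ and $2P$ in absolute value.

(b) The signal $z=(a_j^{k+1}-d_j)-(\mu_j^k-d_j)$ is $h_{k+1}$-available. Since $r\le U_0$, we have $t_1\le t-h_{k+1}$. Hence the values of $z$ used in \eqref{ak} are known at time $t$. The other quantities in $a_j^k-d_j$ and $Y_j^k$ are $h_k$-available.

(c) For $s\le t$, a change of variable gives
\[
\int_s^t\frac{r(t')}P\,1_{\{P\le\int_s^{t'}r\le2P\}}\,dt'=1-\chi\Big(\frac1P\int_s^tr\Big).
\]
By Fubini's theorem, $\partial^{-1}(a_j^k-\mu_j^k)=\partial^{-1}z+Y_j^k$, which is (c).

(d) Put $\Theta=2P/\eta$. Only $s\in[t-\Theta,t]$ contributes to \eqref{ak} and \eqref{Yk}. For such $s$, the integrals $\int_s^tr$ of adjacent agents $i,j$ differ by at most $\Theta g_k\psi_{ij}$. Their times $t_1$, and likewise $t_2$, thus differ by at most $\Theta g_k\psi_{ij}/\eta$. We also have $|z|\le U_0$ and $[z]\le[a^{k+1}]+g_k$. Consequently,
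\begin{align*}
[a^k]&\le2g_k+\frac{U_0}P\Big(\Theta[z]+\frac{2U_0\Theta g_k}\eta\Big)\le B[a^{k+1}]+Cg_k,\\
[Y^k]&\le\Theta\Big([z]+\frac{U_0\Theta g_k}P\Big)\le Ch_{k+1}\big([a^{k+1}]+g_k\big),
\end{align*}
where the second line uses that $\chi$ is $1$-Lipschitz. Since $[a^{S+1}]=0$, the first line gives $[a^k]\le C\lambda_k$. The second line then gives (d). \epf

\textbf{Step 3 (Actual input):} Choose a smooth function $\phi$ supported in $[1,2]$ with $\int\phi=1$ and $\int s^q\phi(s)\,ds=0$ for $1\le q\le n-1$. A bump function times a suitable polynomial will do. Put $\phi_H(s)=\phi(s/H)/H$. Every bounded $f$ that vanishes for $t<0$ satisfies
\begin{equation}\label{peano}
\sup\big|\partial^{-(n-1)}(f-\phi_H*f)\big|\le CH^{n-1}\sup|f|.
\end{equation}
This is clear for $n=1$. For $n\ge2$, the operator on the left is convolution with
\[
\frac1{(n-2)!}\Big(s^{n-2}-\int_0^s\phi_H(s')(s-s')^{n-2}ds'\Big),\quad s\ge0.
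\]
This kernel vanishes for $s>2H$ by the moment conditions, and is bounded by $CH^{n-2}$ elsewhere.

Let $H_k=M(S+1)h_{k+1}$ with $M=\max\{1,2U_0\|\dot\phi\|_{L^1}/\eta\}$. Define
\begin{equation}\label{u0}
u_j^0=(a_j^0-d_j)-\sum_{k=0}^S\frac{d}{dt}\big(\phi_{H_k}*Y_j^k\big).
\end{equation}
By Lemma \ref{L3}(b), $h_0=0$ and $H_k\ge h_{k+1}$, agent $j$ can compute this continuous signal in real time. By Lemma \ref{L3}(a),
\[
|u_j^0|\le U_0+\sum_{k=0}^S\frac{2U_0h_{k+1}\|\dot\phi\|_{L^1}}{H_k}\le U_0+\eta .
\]

It remains to remove the initial errors. Fix a root $o^*$. At time $D+1$, agent $j$ knows the polynomial $\pi_j=p_{o^*}-p_j$, since $p_b-p_a$ is the Taylor polynomial of $y_{ab}$ at $0$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
u_j^1(t)=\frac{d^n}{dt^n}\big(\zeta(t/T_j)\pi_j(t)\big),\qquad T_j\ge D+1.
\]
As $\deg\pi_j<n$, Leibniz's rule gives $|u_j^1|\le C\|\pi_j\|/T_j$, where $\|\pi_j\|$ is the largest absolute value of a coefficient. Choose $T_j=D+1+C\|\pi_j\|/\eta$. The actual controller is
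\begin{equation}\label{u}
u_j=u_j^0+u_j^1,\qquad |u_j|\le U_0+2\eta\le U.
\end{equation}

\begin{lemma}\label{L4}
Under the assumptions of this subsection, $\theta\psi$ is attainable for
\begin{equation}\label{upper}
\theta=C(S+1)^{n-1}\sum_{k=0}^Sh_{k+1}^n\lambda_k .
\end{equation}
\end{lemma}

\pf By Lemma \ref{L1}, \eqref{u} defines a protocol. For $t\ge2\max_jT_j$, Lemma \ref{L3}(c) and \eqref{u0} give
\[
x_j=p_{o^*}+\partial^{-n}a_j^{S+1}+\sum_{k=0}^S\partial^{-(n-1)}\big(Y_j^k-\phi_{H_k}*Y_j^k\big).
\]
The first two terms do not depend on $j$. Apply \eqref{peano} to $Y_i^k-Y_j^k$ and use Lemma \ref{L3}(d). The times $T_j$ are bounded on bounded sets of initial states. \epf

\subsection{Performance Analysis}
We now show that every protocol pays for every handover. For a window $J=[t,t+h]$, define
\[
A_Jf=\Big(\frac nh\Big)^n\sum_{q=0}^n(-1)^{n-q}\binom nq f\Big(t+\frac{qh}n\Big).
\]
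This is the mean of $f^{(n)}(t+\frac hn(X_1+\dots+X_n))$, where the $X_q$ are independent and uniform on $[0,1]$. Clearly,
\begin{equation}\label{Ab}
|A_Jf|\le(2n/h)^n\sup_J|f|.
\end{equation}
Suppose that $h/h'$ is an integer. Conditioning on the integer parts of $(h/h')X_q$ writes $A_Jf$ as a convex combination of values $A_{J'}f$, over windows $J'\subseteq J$ of length $h'$. Hence
\begin{equation}\label{sub}
A_{J'}f\ge A_Jf\quad\text{for some such }J'.
\end{equation}

Fix a protocol that attains $\theta\psi$. All runs below start from the zero state, and all windows lie after the corresponding time $t_*$.

\begin{lemma}\label{L5}
Let $J=[t,t+h]$. Let the disturbances $d,d'$ agree before $t$, and let $x,x'$ be the resulting trajectories.
\begin{enumerate}[(a)]
\item If $d'=d+c\mathbf 1$ from $t$ on, with $c$ constant, then $A_Jx_i'=A_Jx_i+c$.
\item If $d_o'=d_o$ for all $o\in\mathcal T(W,h)$, then for all $i,j$ on $W$,
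\[
|A_Jx_i-A_Jx_j'|\le3(2n)^n\theta|W|/h^n .
\]
\end{enumerate}
\end{lemma}

\pf Part (a) follows from Lemma \ref{L1}(a). For (b), let $W=(i_0,\dots,i_l)$. We pass from $d$ to $d'$ in steps $k=0,\dots,l$. At step $k$, replace $d_o$ by $d_o'$ for every $o$ with $\dist(o,i_k)>h$. All intermediate disturbances are admissible, and the last one is $d'$.

By Lemma \ref{L1}(b), step $k$ leaves $x_{i_k}$ unchanged on $J$. In the run between steps $k$ and $k+1$, the signals $x_{i_k}$ and $x_{i_{k+1}}$ differ by at most $\theta\psi_{i_ki_{k+1}}$. Thus $|x_{i_0}-x_{i_l}'|\le\theta|W|$ on $J$, and so $|x_i-x_j'|\le3\theta|W|$ there. Now use \eqref{Ab}. \epf

\begin{lemma}\label{L6}
Let $\theta\psi$ be attainable, and let all ratios $h_{m+1}/h_m$, $1\le m<S$, be integers. Then any two $S$-chains $\omega,\omega'$ satisfy
\begin{equation}\label{lower}
3(2n)^n\theta\sum_{m=1}^S\frac{|W_m|+|W_m'|}{h_m^n}\ge\min\{2,\ \sigma(\omega,\omega')-U\}.
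\end{equation}
\end{lemma}

\pf Put $\mathcal T_m=\mathcal T(W_m,h_m)$ and $\xi_m=3(2n)^n\theta|W_m|/h_m^n$. Primes refer to $\omega'$.

Suppose first that some $\mathcal T_m$ is empty. Compare $d\equiv-\mathbf 1$ with the disturbance that switches to $\mathbf 1$ at the start of a window of length $h_m$. Both parts of Lemma \ref{L5} apply and give $\xi_m\ge2$, so \eqref{lower} holds. We may therefore assume that all $\mathcal T_m$ and $\mathcal T_m'$ are nonempty.

Extend the chains by walks $W_{S+1},W_{S+1}'$ that visit every node and end at the same node $q$. Let $h_{S+1}\ge D$ be large, and a multiple of $h_S$ if $S\ge1$. Then $\mathcal T_{S+1}=\mathcal T_{S+1}'=\mathcal R$. Put $\mathcal T_0=\{i_0\}$. For $Z\subseteq\mathcal V$, let $d^Z$ equal $1$ on $Z$ and $-1$ elsewhere.

\textit{\textbf{Phase I.}} We force a large input at $i_0$. Choose a set $Z_0$, to be specified in Phase III. Start with $Z=Z_0$, the constant disturbance $d^{Z_0}$, and a window $J_{S+1}$ of length $h_{S+1}$. Let $\alpha=A_{J_{S+1}}x_q$ in this run.

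We carry out stages $m=S+1,\dots,1$. At the start of stage $m$, we have a window $J_m$ of length $h_m$ and a run whose disturbance equals $d^Z$ from the left end of $J_m$ on. We change $Z$, and with it the disturbance from that time on, as follows.
\begin{enumerate}[1)]
\item Replace $Z$ by $Z\cap\mathcal T_m$.
\item If the result is empty, replace it by $\mathcal V$ and then by $\mathcal T_m$. We call this a \emph{reset}.
\end{enumerate}
The change from $\emptyset$ to $\mathcal V$ adds $2$ to every $A_{J_m}x_i$, by Lemma \ref{L5}(a). The other changes, at most two, affect only nodes outside $\mathcal T_m$, so Lemma \ref{L5}(b) applies. Hence the new value of $A_{J_m}x$ at the first node of $W_m$ is at least the old value at its last node, minus $2\xi_m$, plus $2$ in case of a reset. If $m>1$, use \eqref{sub} to choose $J_{m-1}\subseteq J_m$ without decreasing this new value.

After stage $1$, count one further reset, at index $0$, if $i_0\notin Z$. This is exactly the case in which $d_{i_0}$ equals $-1$ on $J_1$; otherwise it equals $1$. Let $\rho$ be the total number of resets. Since $A_{J_1}x_{i_0}-d_{i_0}$ is an average of $u_{i_0}$,
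\begin{equation}\label{plus}
U\ge\alpha+2\rho-1-2\sum_{m=1}^{S+1}\xi_m .
\end{equation}

\textit{\textbf{Phase II.}} The initial disturbance also equals $-d^{\mathcal V\setminus Z_0}$. Starting from the same run and window, repeat Phase I along $\omega'$ with all signs reversed and with initial set $\mathcal V\setminus Z_0$. This gives \eqref{plus} with $-\alpha,\rho',\xi_m'$. Adding the two inequalities yields
\begin{equation}\label{both}
\sum_{m=1}^{S+1}(\xi_m+\xi_m')\ge\rho+\rho'-1-U.
\end{equation}

\textit{\textbf{Phase III.}} We count the resets. Cut the list $S+1,\dots,0$ into blocks, starting a new block at each reset. The sets $\mathcal T_m$ within a block have a common node, and choosing one for each block gives a rooted selection. If index $S+1$ is a reset, there are $\rho$ blocks. Otherwise there are $\rho+1$ blocks, and the node of the first can be taken in $Z_0$. So $\omega$ has a rooted selection with either
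\begin{equation}\label{alt}
\#o\le\rho-1,\qquad\text{or}\qquad\#o\le\rho\ \text{ and }\ o_{S+1}\in Z_0 .
\end{equation}
The same holds for $\omega'$, with $\rho'$ and $\mathcal V\setminus Z_0$.

Let $p$ be the least value of $\#o$ over rooted selections of $\omega$, and let $Z^*$ be the set of roots at which it is reached. Take $Z_0=\mathcal V\setminus Z^*$. Both cases of \eqref{alt} then give $\rho\ge p+1$.

For $\omega'$, both cases give a rooted selection with root in $Z^*$ and $\#o'\le\rho'$. Indeed, in the first case we replace the root by a node of $Z^*$, which adds at most one change. Therefore $p+\rho'\ge\sigma(\omega,\omega')$, and so $\rho+\rho'-1\ge\sigma(\omega,\omega')$. Insert this in \eqref{both} and let $h_{S+1}\to\infty$. \epf

We can now state the main result, in the original units.

\begin{theorem}\label{T1}
Consider the agents \eqref{plant} under Assumption \ref{a1}, with arbitrary widths $\psi$. Let $Q\ge1$ be an integer and $\varepsilon\in(0,1]$.
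\begin{enumerate}[(a)]
\item If $\nu(\psi)\le Q$ and $U\ge(Q+\varepsilon)\bar d$, then $C\Lambda^n\psi$ is attainable, where $C$ depends only on $n,Q,\varepsilon$.
\item If $\nu(\psi)\ge Q$ and $U\le(Q-\varepsilon)\bar d$, then $\theta\psi$ is not attainable for any $\theta<\varepsilon/\big(24(4n)^n\Lambda\big)$, even from the zero initial state.
\end{enumerate}
\end{theorem}

\pf (a) Condition \eqref{anchor} with $l=1$ shows that all $\psi_{ij}\ge1$ in the rescaled units. Put $b=2B$ and, for $m\ge1$,
\[
h_m^n=b^{m-1},\qquad \ell_m=b^{m-1}/2 .
\]
Let $S\ge0$ be minimal with $h_{S+1}\ge D$. Then $S+1\le2n\Lambda$.

Given two short $S$-chains, concatenate the walks of each and continue them to infinite walks. Take anchor sequences as in Definition \ref{de1}. The length up to the end of $W_m$ is at most $\ell_1+\dots+\ell_m\le h_m^n$. By \eqref{anchor}, the anchor at that index lies in $\mathcal T(W_m,h_m)$. These anchors, preceded by $i_0$ and followed by the common root, form a rooted selection. Passing to them does not increase the number of changes, so \eqref{H} holds.

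Finally, $1/\ell_m\le2b^{1-m}$ for all $m\ge0$. Thus $\lambda_k\le4b^{1-k}$ and $h_{k+1}^n\lambda_k\le4b$. Lemma \ref{L4} gives $\theta\le C(S+1)^n\le C\Lambda^n$.

(b) There are two infinite walks that have no anchor sequences ending at a common root with fewer than $Q$ changes in total. Put $S=\lceil\log_2D\rceil+1\le2\Lambda$ and $h_m=2^{m-2}$. For the first walk, let $W_m$ follow its longest initial part of length less than $(2h_m)^n$ and then return the same way. This defines a chain $\omega$. The second walk defines $\omega'$ likewise.

Each rooted selection $o$ of $\omega$ yields an anchor sequence. At index $0$ use $o_0$. For $l\ge1$, let $L_l=|(i_0,\dots,i_l)|$ and use $o_m$, where $m\in\{1,\dots,S\}$ is minimal with $L_l<(2h_m)^n$. If there is no such $m$, use the root $o_{S+1}$. We check \eqref{anchor}:
\begin{itemize}
\item If $m=1$, the distances are at most $1/2$, hence zero.
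\item If $2\le m\le S$, they are at most $h_m$, and $L_l\ge h_m^n$.
\item For the root they are at most $D$, and $L_l\ge(2h_S)^n\ge D^n$.
\end{itemize}
This anchor sequence is eventually equal to $o_{S+1}$ and has at most $\#o$ changes. The same holds for $\omega'$. Hence $\sigma(\omega,\omega')\ge Q\ge U+\varepsilon$.

Both $|W_m|$ and $|W_m'|$ are at most $2^{n+1}h_m^n$. If $\theta\psi$ is attainable, Lemma \ref{L6} therefore gives $12(4n)^nS\theta\ge\varepsilon$. That lemma used only runs from the zero state. \epf

\begin{remark}
Let $\Phi_Q=\inf\{E:\nu(E\mathbf 1)\le Q\}$ for an integer $Q\ge1$. If $Q<U/\bar d<Q+1$, Theorem \ref{T1} gives
\[
c\,\Phi_Q/\Lambda\le E^*\le C\Lambda^n\Phi_Q,
\]
with positive constants that depend only on $n$ and $U/\bar d$. So on every rooted digraph, raising $U/\bar d$ between two values in the same interval $(Q,Q+1)$ improves the best accuracy by at most a factor $O(\Lambda^{n+1})$. The next section shows that crossing an integer can improve it by a power of $D$.
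\end{remark}

\begin{remark}
Lemma \ref{L6} combines indistinguishable runs on shrinking windows, as in \cite{fan,llw}, with a count of phases familiar from metrical task systems \cite{bls}. It remains valid with sensor noise or limited messages, since these only make the task harder. The protocol \eqref{u} serves to show that the limit can be approached. It uses the graph and $\bar d$, it differentiates exact measurements, and we do not claim that \eqref{F} or $\nu$ can be evaluated efficiently.
\end{remark}

\section{RESULTS FOR SPECIFIC GRAPHS}
We now evaluate $E^*$ on the three graph classes of \cite{li} and on directed grids. A directed grid is a box in $\mathbb Z^s$, for any $s$, with an edge for each unit increase of one coordinate. For an integer $K\ge1$, put
\[
\gamma_K=\big(n^{-1}+n^{-2}+\dots+n^{-K}\big)^{-1}.
\]
Thus $\gamma_1=n$, and $\gamma_K$ decreases to $n-1$ as $K\to\infty$.

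\begin{theorem}\label{T2}
Consider \eqref{plant} under Assumption \ref{a1}. Suppose that either
\begin{enumerate}[(a)]
\item $\mathcal G$ is a directed tree or grid and $2K<U/\bar d<2K+2$, or
\item $\mathcal G$ is a directed cycle and $2K-1<U/\bar d<2K+1$.
\end{enumerate}
Then
\[
c\,\bar d\tau^nD^{\gamma_K}\le E^*\le C\,\bar d\tau^nD^{\gamma_K}.
\]
If instead $\mathcal G$ is undirected and $U>\bar d$, then
\[
c\,\bar d\tau^nD^{n-1}\le E^*\le C\,\bar d\tau^nD^{n-1}\Lambda^n .
\]
The constants $c,C>0$ depend only on $n$ and $U/\bar d$.
\end{theorem}

\pf Take $\psi=\mathbf 1$, so that $|W|$ counts steps. Put $R_0=1$ and $R_k=D^{\gamma_K(n^{-1}+\dots+n^{-k})}$. Then $R_K=D$ and
\begin{equation}\label{R}
R_k^n/R_{k-1}=D^{\gamma_K},\qquad1\le k\le K.
\end{equation}

\emph{Case 1 (Directed tree or grid):} The set $\mathcal T(W,h)$ is nonempty whenever $|W|\le h$. It contains the node of least depth on $W$ for a tree, and the coordinatewise minimum of $W$ for a grid. Take $S=K-1$ and $\ell_m=h_m=R_m$ for $m\geq 1$. Every short $S$-chain has a rooted selection, which has at most $K$ changes. So \eqref{H} holds with $Q=2K$. Since $\lambda_k\le C/R_k$, Lemma \ref{L4} and \eqref{R} give the upper bound.

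For the lower bound, take $S=K$ and $h_0=0$. For $m\ge1$, let $h_m$ be the largest number $2^z\le R_m/4$ with $z\in\mathbb Z$. Let $i_0$ be at distance $D$ from the root. Let $W_m$ go from $i_0$ against the edge directions for $\lfloor h_{m-1}\rfloor+1$ steps and return. Then $|W_m|\le4R_{m-1}$ and $h_m\ge R_m/8$.

In these graphs, all directed paths between two given nodes have the same number of edges. Hence every $o\in\mathcal T(W_m,h_m)$ satisfies
\begin{equation}\label{shell}
h_{m-1}<\dist(o,i_0)\le h_m\le D/4 .
\end{equation}
Every rooted selection therefore has $K+1$ changes. Taking this chain twice gives $\sigma\ge2K+2$. Lemma \ref{L6} and \eqref{R} give the lower bound.

\emph{Case 2 (Directed cycle):} Lifting a walk to $\mathbb Z$ and taking its minimum again shows that $\mathcal T(W,h)\ne\emptyset$ when $|W|\le h$. Every node is a root, so the last node $o_S$ of the first selection can serve as the common root. Thus \eqref{H} holds with $Q=2K-1$, and the upper bound follows as before.

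For the lower bound, use the radii and walks of Case 1. Relation \eqref{shell} still holds. Indeed, if $\dist(o,i_0)\le h_{m-1}$, then $W_m$ visits the predecessor of $o$, whose distance from $o$ is $D>h_m$. Choose two starting nodes whose upstream arcs of radius $D/4$ are disjoint. This is possible because $2(\lfloor D/4\rfloor+1)\le D+1=N$. Each selection has $K$ changes, and one more is needed to reach a common root. So $\sigma\ge2K+1$, and Lemma \ref{L6} applies.

\emph{Case 3 (Undirected graph):} For a shortest path $W$ with $D$ edges, $\mathcal T(W,D/3)$ is empty. Lemma \ref{L6} with $S=1$ gives $E^*\ge cD^{n-1}$.

For the upper bound, use the widths $D^{n-1}\mathbf 1$. The starting node of a walk satisfies \eqref{anchor} for every $l$, because $\min\{l,D\}^n\le D^{n-1}l$. For $l\ge D$, every node satisfies it. Keep the first walk anchored at its starting node, and move the anchor of the second walk to that node at $l=D$. This gives $\nu\le1$, and Theorem \ref{T1}(a) applies. \epf

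\begin{remark}
A single extra link can change the law. Add the edge $(0,D+1)$ to the directed path $0\to1\to\dots\to D+1$. The walk $W=(0,D+1,D)$ has two steps, and $\mathcal T(W,D/2)$ is empty. By Lemma \ref{L6}, $E^*\ge c\,\bar d\tau^nD^n$ with $c$ depending only on $n$, however large $U$ is. Lemma \ref{L4} with $S=0$ attains this order on every rooted digraph once $U>2\bar d$.
\end{remark}

\section{Conclusion}
For integrator chains with bounded inputs and disturbances, exact relative sensing and delayed links, we have characterized the attainable steady-state edge bounds on every rooted digraph, up to logarithmic factors. The main findings are: 1) the input level needed is the disturbance level times a count of anchor handovers; 2) this limit binds every deterministic protocol; and 3) on directed trees, grids and cycles it yields exact growth exponents for every order $n$, away from the threshold values of $U/\bar d$. The behavior at those thresholds, the sharp logarithmic factors on general graphs, and matching protocols that tolerate sensor noise remain open.

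\end{document}
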